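# A Short Proof of Meek's Conjecture by Insertion Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Meek's conjecture, first proved by Chickering (2002). The theorem says that a DAG $\mathcal G$ can be turned into any independence map $\mathcal H$ of $\mathcal G$ by adding edges and reversing covered edges, with $\mathcal H$ remaining an independence map throughout. We obtain the full statement, including Chickering's bound on the number of steps. The proof builds the sequence backwards: it applies insertion sort to a topological ordering of $\mathcal H$ and deletes edges as they become unnecessary. A single lemma, with no case analysis, shows that every edge reversed by the sort is covered. The only result we use without proof is the textbook criterion for reading independence constraints from a DAG.

## 1. Introduction

The large-sample correctness of several greedy algorithms for learning Bayesian networks rests on one fact about directed acyclic graphs (DAGs). If every independence constraint of a DAG $\mathcal H$ is also a constraint of a DAG $\mathcal G$, then edge additions and covered edge reversals lead from $\mathcal G$ to $\mathcal H$. Meek (1997) conjectured this, and Kočka, Bouckaert and Studený (2001) verified it for DAGs that differ in at most one adjacency. Chickering (2002, Theorem 4) proved it in general and bounded the number of steps.

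The two proofs known to us both start at $\mathcal G$. Chickering's procedure adds edges in three different situations. For each one, he shows that any active path created by the new edge has a counterpart in $\mathcal H$. Peña (2011a) derives the conjecture from the correctness of a repaired algorithm of Matzkevich and Abramson (1993), and Peña (2011b) extends this approach to chain graphs. That algorithm sorts a carefully constructed ordering of $\mathcal G$ by exchanging consecutive nodes, adding edges so that each reversal is covered. In both proofs, the work lies in showing that the added edges destroy no constraint of $\mathcal H$.

We avoid this work by starting at $\mathcal H$ and moving through the minimal independence maps of $\mathcal G$ that are associated with node orderings. The setting is that of Bouckaert (1992). He observed that, in present terminology, exchanging two consecutive nodes loses no independence exactly when they are non-adjacent or joined by a covered edge, and he proposed searching by such exchanges. Solus, Wang and Uhler (2021) and Lam, Andrews and Ramsey (2022) show that searches of this general kind reach a DAG equivalent to $\mathcal G$, but they deduce this from Chickering's result. Our contribution is a direct proof that the exchanges made by insertion sort always meet Bouckaert's condition. The theorem and its bound then follow.

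Section 2 fixes notation. Section 3 states the theorem, gives the algorithm and an example, and compares the argument with the original one. Section 4 concludes. The complete proof is in Appendix A. Appendix B, which the proof does not need, shows how to replace moral graphs by d-separation.

## 2. Background and Notation

All DAGs have the same finite set of nodes, which we identify with random variables. Capital letters denote nodes, bold letters denote sets of nodes, and lower-case letters denote their values.

### 2.1 DAG Models and Independence Maps

We write $\mathbf{Pa}^{\mathcal G}_W$ for the set of parents of $W$ in $\mathcal G$. An edge $X\to Y$ is *covered* if $\mathbf{Pa}^{\mathcal G}_Y=\mathbf{Pa}^{\mathcal G}_X\cup\{X\}$. We write $\mathcal G\subseteq\mathcal H$ if every edge of $\mathcal G$ appears in $\mathcal H$ with the same orientation.

A distribution *factors according to* $\mathcal G$ if it is a product $\prod_W q_W(w\mid \mathbf{pa}^{\mathcal G}_W)$ of conditional distributions. The *constraint* $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf S$ means that $\mathbf A$ and $\mathbf B$ are independent given $\mathbf S$ in every such distribution. We call $\mathcal H$ an *independence map* of $\mathcal G$, written $\mathcal G\le\mathcal H$, if every constraint of $\mathcal H$ is a constraint of $\mathcal G$. This relation is reflexive and transitive.

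For definiteness, each variable has finitely many states, and at least two. Gaussian variables give the same constraints, namely those of Theorem 1 below.

### 2.2 Separation

From here on, ancestors and moral graphs always refer to the DAG named $\mathcal G$. Let $\mathbf{An}(\mathbf U)$ consist of the nodes of $\mathbf U$ and their ancestors. The *family* of $W$ is $\{W\}\cup\mathbf{Pa}^{\mathcal G}_W$. The *moral graph* $\mathcal M(\mathbf U)$ is the undirected graph on $\mathbf{An}(\mathbf U)$ in which two nodes are adjacent if both belong to the family of some node of $\mathbf{An}(\mathbf U)$.

**Theorem 1 (Separation criterion)** *For disjoint sets $\mathbf A,\mathbf B,\mathbf S$, the following are equivalent:*

1. *$\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf S$.*
2. *$\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$ in $\mathcal G$.*
3. *Every path from $\mathbf A$ to $\mathbf B$ in $\mathcal M(\mathbf A\cup\mathbf B\cup\mathbf S)$ meets $\mathbf S$.*

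For the equivalence of 1 and 2, see Geiger, Verma and Pearl (1990) and Meek (1995). The equivalence of 2 and 3 is due to Lauritzen, Dawid, Larsen and Leimer (1990). Our proof uses condition 3, and the definition of d-separation is recalled in Appendix B.

### 2.3 Orderings

Given an ordering $\alpha$ of the nodes, let $\mathbf{Pre}_W$ be the set of nodes before $W$, and let $\mathcal M_W=\mathcal M(\mathbf{Pre}_W\cup\{W\})$. A directed graph is *consistent* with $\alpha$ if all its edges point from earlier nodes to later ones.

We call $W$ *misplaced* if $W\in\mathbf{An}(\mathbf{Pre}_W)$, that is, if $W$ is an ancestor in $\mathcal G$ of an earlier node. If no node is misplaced, then $\mathcal G$ is consistent with $\alpha$.

**Definition 2** *The DAG $\mathcal G_\alpha$ contains the edge $X\to W$ if and only if $X\in\mathbf{Pre}_W$ and $\mathcal M_W$ has a path from $W$ to $X$ with no interior node in $\mathbf{Pre}_W$.*

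As Lemma 5 confirms, this is the usual minimal independence map of $\mathcal G$ relative to $\alpha$ (Pearl, 1988).

## 3. Meek's Conjecture

The statement we prove is Theorem 4 of Chickering (2002).

**Theorem 3** *Suppose that $\mathcal G$ and $\mathcal H$ are DAGs with $\mathcal G\le\mathcal H$. Suppose that $r$ edges of $\mathcal H$ appear reversed in $\mathcal G$, and that $m$ edges of $\mathcal H$ join nodes that are non-adjacent in $\mathcal G$. Then there are DAGs $\mathcal G=\mathcal G_0,\mathcal G_1,\dots,\mathcal G_N=\mathcal H$ such that*

1. *each $\mathcal G_{t+1}$ arises from $\mathcal G_t$ by adding one edge or reversing one covered edge,*
2. *$\mathcal G_t\le\mathcal H$ for every $t$, and*
3. *$N\le r+2m$.*

The algorithm in Figure 1 produces this sequence from last to first.

> **Algorithm** SORT-AND-PRUNE$(\mathcal G,\mathcal H)$
>
> 1. Set $\mathcal K=\mathcal H$. Label the nodes so that $\mathcal H$ is consistent with $\alpha=(V_1,\dots,V_n)$.
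> 2. Delete from $\mathcal K$, one at a time, the edges that are not in $\mathcal G_\alpha$.
> 3. **For** $Y=V_1,\dots,V_n$, repeat the following **while** $Y$ is misplaced in $\alpha$:
>    - (a) Let $Z$ be the node immediately before $Y$. If $\mathcal K$ contains $Z\to Y$, reverse this edge.
>    - (b) Exchange $Z$ and $Y$ in $\alpha$.
>    - (c) Delete from $\mathcal K$, one at a time, the edges that are not in $\mathcal G_\alpha$.

*Figure 1: Transforming $\mathcal H$ into $\mathcal G$. Only $\mathcal K$ and $\alpha$ change. The DAG $\mathcal G$ and the labels $V_i$ stay fixed.*

Each node in turn moves to the left until it precedes all of its descendants in $\mathcal G$. The working graph $\mathcal K$ follows the ordering and drops the edges that it no longer needs.

For example, let $\mathcal G$ be $A\to C\leftarrow B\to D$, and let $\mathcal H$ be the complete DAG consistent with $(C,D,A,B)$, so that $r=m=3$. Step 2 deletes nothing, and neither $C$ nor $D$ is misplaced. The rest of the run is shown below. It makes seven modifications, within the bound of nine.

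| Moving node | Edge reversed | New ordering | Edges deleted |
|---|---|---|---|
| $A$ | $D\to A$ | $(C,A,D,B)$ | none |
| $A$ | $C\to A$ | $(A,C,D,B)$ | none |
| $B$ | $D\to B$ | $(A,C,B,D)$ | $A\to D$, $C\to D$ |
| $B$ | $C\to B$ | $(A,B,C,D)$ | $A\to B$ |

The one point in the proof that is not routine is that the edge reversed in Step 3(a) is covered. At that moment $Y$ is misplaced and $Z$ is not. Because $Y$ is misplaced, the parents of $Y$ and of $Z$ are read from the same moral graph. Because $Z$ is not misplaced, a path in that graph never needs to pass through $Z$. Lemma 6 concludes from these two facts that the parent sets agree apart from $Z$ itself.

The original proof has more to establish. It chooses a sink $Y$ of $\mathcal H$ and shows that the $\mathcal G$-descendants of $Y$ have a unique maximal element in $\mathcal H$. It uses that element to select a child of $Y$, and then rebuilds active paths for each kind of edge addition. It also needs a reduction that removes common sinks. These steps make up results 21–30 of Chickering (2002), and none of them occurs here. Each intermediate graph satisfies $\mathcal K\le\mathcal H$ automatically, because deletions and covered reversals lose no constraints. The hypothesis $\mathcal G\le\mathcal H$ is used once, to start the algorithm.

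## 4. Conclusion

Meek's conjecture, with the bound $r+2m$, follows from standard facts about DAG models and one observation about consecutive nodes in an ordering. The bound holds because insertion sort exchanges each pair of nodes at most once. Since the statement is unchanged, the large-sample optimality of Greedy Equivalence Search follows from it exactly as in Meek (1997) and Chickering (2002). We do not know whether working backwards also shortens the proof of the chain-graph extension of Peña (2011b).

## Appendix A: Detailed Proof of Theorem 3

The first two lemmas are well known (see Chickering, 1995, and Pearl, 1988). We prove them so that the argument depends on nothing but Theorem 1. Both use an immediate consequence of the definitions: if every distribution that factors according to $\mathcal K$ also factors according to $\mathcal K'$, then $\mathcal K\le\mathcal K'$.

**Lemma 4** *Let $\mathcal K$ and $\mathcal K'$ be DAGs.*

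1. *If $\mathcal K'\subseteq\mathcal K$, then $\mathcal K'\le\mathcal K$.*
2. *If $\mathcal K'$ arises from $\mathcal K$ by reversing a covered edge, then the new edge is covered in $\mathcal K'$, and $\mathcal K\le\mathcal K'\le\mathcal K$.*

**Proof:** Part 1 holds because a factor may ignore some of its parents. For part 2, let $X\to Y$ be the covered edge and let $\mathbf C=\mathbf{Pa}^{\mathcal K}_X$. In $\mathcal K'$, the parent sets of $Y$ and $X$ are $\mathbf C$ and $\mathbf C\cup\{Y\}$, so $Y\to X$ is covered. Bayes' rule rewrites any product $q_X(x\mid\mathbf c)\,q_Y(y\mid x,\mathbf c)$ in the form $q'_Y(y\mid\mathbf c)\,q'_X(x\mid y,\mathbf c)$, and conversely. $\square$

**Lemma 5** *Let $\mathcal K$ be consistent with $\alpha$. Then $\mathcal G\le\mathcal K$ if and only if $\mathcal G_\alpha\subseteq\mathcal K$. If $\mathcal G$ itself is consistent with $\alpha$, then $\mathcal G_\alpha=\mathcal G$.*

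**Proof:** First, $\mathcal G\le\mathcal K$ is equivalent to

$$W\perp_{\mathcal G}\mathbf{Pre}_W\setminus\mathbf{Pa}^{\mathcal K}_W\;\big|\;\mathbf{Pa}^{\mathcal K}_W\qquad\text{for every }W.\tag{1}$$

Indeed, these statements are constraints of $\mathcal K$, as one sees by summing out the nodes after $W$. Conversely, (1) and the chain rule show that every distribution that factors according to $\mathcal G$ also factors according to $\mathcal K$.

By Theorem 1, (1) says that every path in $\mathcal M_W$ from $W$ to $\mathbf{Pre}_W$ meets $\mathbf{Pa}^{\mathcal K}_W$. It suffices to check the paths that stop at their first node in $\mathbf{Pre}_W$. The endpoints of these paths are exactly the parents of $W$ in $\mathcal G_\alpha$. Thus (1) is equivalent to $\mathcal G_\alpha\subseteq\mathcal K$.

If $\mathcal G$ is consistent with $\alpha$, then taking $\mathcal K=\mathcal G$ gives $\mathcal G_\alpha\subseteq\mathcal G$. Each edge $X\to W$ of $\mathcal G$ gives a one-edge path in $\mathcal M_W$, so $\mathcal G\subseteq\mathcal G_\alpha$ as well. $\square$

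The next lemma is the central step.

**Lemma 6** *Let $Z$ come immediately before $Y$ in $\alpha$. Suppose that $Y$ is misplaced and $Z$ is not. Then $Z$ is not an ancestor of $Y$ in $\mathcal G$, and if $\mathcal G_\alpha$ contains $Z\to Y$, this edge is covered in $\mathcal G_\alpha$.*

**Proof:** Let $\mathbf P=\mathbf{Pre}_Z$ and $\mathbf T=\mathbf{An}(\mathbf P\cup\{Z\})$. Because $Y$ is misplaced, $Y\in\mathbf T$. Hence $\mathcal M_Y$ and $\mathcal M_Z$ are the same graph $\mathcal M$ on $\mathbf T$.

In $\mathcal G$, the node $Z$ has no child in $\mathbf T$: a child in $\mathbf{An}(\mathbf P)$ would make $Z$ misplaced, and a child in $\mathbf{An}(\{Z\})$ would close a cycle. A directed path from $Z$ to $Y$ would lie in $\mathbf T$, so there is no such path. Moreover, the neighbors of $Z$ in $\mathcal M$ are just its parents in $\mathcal G$, and these are pairwise adjacent in $\mathcal M$. Thus $Z$ can be dropped from the interior of any path in $\mathcal M$.

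For $X\in\mathbf P$, and for both $W=Y$ and $W=Z$, Definition 2 therefore reads:

$$X\to W\text{ is in }\mathcal G_\alpha\iff\mathcal M\text{ has a path from }W\text{ to }X\text{ with no interior node in }\mathbf P.$$

If $\mathcal G_\alpha$ contains $Z\to Y$, then $Y$ and $Z$ are joined in $\mathcal M$ by a path that avoids $\mathbf P$. The right-hand side then holds for $W=Y$ exactly when it holds for $W=Z$. So $Y$ and $Z$ have the same parents in $\mathbf P$, and the edge is covered. $\square$

**Proof of Theorem 3:** Run SORT-AND-PRUNE. We claim that whenever the while-condition is tested with $Y=V_i$,

- (I) $\mathcal K=\mathcal G_\alpha$, and
- (II) $V_1,\dots,V_i$ occupy the first $i$ positions of $\alpha$, and none of $V_1,\dots,V_{i-1}$ is misplaced.

At the first test (II) is trivial, and (I) holds because $\mathcal G_\alpha\subseteq\mathcal H$ by Lemma 5.

Suppose that both hold and that $Y$ is misplaced. By (II), $Z$ is not misplaced, so Lemma 6 applies, and any edge reversed in Step 3(a) is covered. We have $\mathcal G\le\mathcal K$ before this step by (I) and Lemma 5. After Step 3(b), $\mathcal K$ is consistent with the new ordering, so it is a DAG, and $\mathcal G\le\mathcal K$ still holds by Lemma 4. Lemma 5 now gives $\mathcal G_\alpha\subseteq\mathcal K$ for the new $\alpha$, so Step 3(c) restores (I).

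The only node that gains a predecessor in the exchange is $Z$, which gains $Y$. By Lemma 6, $Z$ is not an ancestor of $Y$, so (II) is preserved. The while-loop ends because $Y$ only moves left. At that point $V_i$ is not misplaced and the later nodes have not moved, so (II) holds for $i+1$ if $i<n$. This proves the claim.

When the algorithm stops, no node is misplaced, so $\mathcal K=\mathcal G_\alpha=\mathcal G$ by Lemma 5. We have thus passed from $\mathcal H$ to $\mathcal G$ through DAGs, by edge deletions and covered edge reversals. By Lemma 4, each of these DAGs has $\mathcal H$ as an independence map, and the sequence read backwards consists of edge additions and covered edge reversals. This gives properties 1 and 2.

For property 3, note that the algorithm never adds an edge, so it makes exactly $m$ deletions. Two nodes $V_j$ and $V_i$ with $j<i$ can be exchanged only while $V_i$ is moving left, so each edge is reversed at most once. A reversed edge is therefore either one of the $m$ edges that get deleted, or one of the $r$ edges whose orientation in $\mathcal G$ is opposite to that in $\mathcal H$. Hence $N\le m+(m+r)$. $\square$

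## Appendix B: A Version Without Moral Graphs

The proof is complete at this point. This appendix shows that the same argument works directly with d-separation, the criterion used by Chickering (2002). Moral graphs are thus only a convenience.

A *walk* in $\mathcal G$ may repeat nodes and may traverse edges in either direction. An interior occurrence of a node is a *collider* if both adjoining edges point into it. Call a walk *$\mathbf S$-open* if each interior occurrence is a collider exactly when its node is in $\mathbf S$. In the form used by Chickering (2002, Definition 20), $\mathbf S$ *d-separates* $\mathbf A$ from $\mathbf B$ if there is no $\mathbf S$-open walk from $\mathbf A$ to $\mathbf B$.

In place of Definition 2, let $X\to W$ be in $\mathcal G_\alpha$ when $X\in\mathbf{Pre}_W$ and there is a $\mathbf{Pre}_W$-open walk from $W$ to $X$. Only two proofs need to be adjusted.

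**Lemma 5.** Let $\mathbf S=\mathbf{Pa}^{\mathcal K}_W$. A walk from $W$ that stops at its first node in $\mathbf{Pre}_W\setminus\mathbf S$ is $\mathbf S$-open exactly when it is $\mathbf{Pre}_W$-open. Thus (1) is again equivalent to $\mathcal G_\alpha\subseteq\mathcal K$. The last assertion follows as before, since a single edge is an open walk.

**Lemma 6.** As before, $Y\in\mathbf T$ and $Z$ has no child in $\mathbf T$. Every node of a walk is a collider, an endpoint, or an ancestor of one of these. A $\mathbf P$-open walk with both endpoints in $\mathbf T$ therefore stays in $\mathbf T$, and its edges at $Z$ point into $Z$. Suppose that $\mathcal G_\alpha$ contains $Z\to Y$. Stopping a witnessing walk at its first visit to $Z$ gives a $\mathbf P$-open walk $\rho$ from $Y$ to $Z$. Let $X\in\mathbf P$.

If $X\to Z$ is in $\mathcal G_\alpha$, take the part of a witnessing walk from its last visit to $Z$ onwards, and append it to $\rho$. The junction at $Z$ is a collider, so the result is $(\mathbf P\cup\{Z\})$-open. Hence $X\to Y$ is in $\mathcal G_\alpha$.

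Conversely, let $\sigma$ be a $(\mathbf P\cup\{Z\})$-open walk from $Y$ to $X$. If $\sigma$ visits $Z$, then its part from the last visit onwards witnesses $X\to Z$. Otherwise $\sigma$ is $\mathbf P$-open. Let $\delta$ be a shortest directed path from $Y$ to $\mathbf P\cup\{Z\}$, and let a bar denote a walk traversed backwards. Take the walk $\bar\delta\sigma$ if $\delta$ ends at $Z$, and the walk $\bar\rho\,\delta\,\bar\delta\,\sigma$ if $\delta$ ends in $\mathbf P$. This is a $\mathbf P$-open walk from $Z$ to $X$, so $X\to Z$ is in $\mathcal G_\alpha$. $\square$

## References

Bouckaert, R. R. (1992). Optimizing causal orderings for generating DAGs from data. In *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.5392.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 87–98.

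Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20:507–534.

Kočka, T., Bouckaert, R. R., and Studený, M. (2001). On characterizing inclusion of Bayesian networks. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, pages 261–268.

Lam, W.-Y., Andrews, B., and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. In *Proceedings of the Thirty-Eighth Conference on Uncertainty in Artificial Intelligence*. arXiv:2206.05421.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

Matzkevich, I. and Abramson, B. (1993). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.1473.

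Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 411–418.

Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

Peña, J. M. (2011a). Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687.

Peña, J. M. (2011b). Towards optimal learning of chain graphs. arXiv:1109.5404.

Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108:795–814.
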